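# NECESSARY AND SUFFICIENT CONDITIONS FOR THE STABLE CONTINUOUS SOLVABILITY OF LIPSCHITZ CONSTRAINTS IN $\mathbb R^n$, VIA DESCENT SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a finite system of locally Lipschitz inequalities and equations in $\mathbb R^n$, we characterize when feasible points can be continued continuously in $d$ parameters under all perturbations with small Lipschitz constant. The condition is of first order and involves no upper semicontinuity. At every point of a neighbourhood, the directions along which a linearization of a normalized Lagrangian decreases faster than a given small rate must form a $(d-1)$-connected set. The admissible rates give the exact radius of stability and the best constant in a parametric error bound. The case $d=0$ is the known criterion for metric regularity. The case $d=1$ implies the Kuhn–Tucker constraint qualification with continuous arcs and, for square systems of equations, characterizes Lipschitz invertibility. For Lipschitz multiobjective fractional programs with compact feasible set, we obtain approximate multipliers at every level where the lower level sets change homotopy type.

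## 1. Introduction

We consider the multiobjective fractional program (MFP)

$$
\min\ \Big(\frac{f_1(x)}{k_1(x)},\dots,\frac{f_p(x)}{k_p(x)}\Big)\quad\text{s.t.}\quad g_j(x)\le 0\ \ (1\le j\le q),\qquad h_i(x)=0\ \ (q<i\le m),
$$

where all functions are locally Lipschitz on $\mathbb R^n$ and $k_l>0$. Alavi Hejazi and Nobakhtian [1] derived Karush–Kuhn–Tucker (KKT) conditions for MFP by means of convexificators [12]. Their constraint qualifications (CQs) do not involve the objectives, and their convexificators need not be upper semicontinuous. Their Zangwill, Kuhn–Tucker and Abadie CQs postulate the existence of feasible segments, curves or sequences. The two sufficient conditions they offer both require $h_i$ and $-h_i$ to be pseudoconcave.

In smooth programming, feasible curves come from the Mangasarian–Fromovitz CQ and the implicit function theorem, and this CQ is also necessary for stability [9, 18]. We ask which condition plays this role for Lipschitz constraints, when only first-order information at individual points is available.

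The answer is known if one asks only for the existence of nearby feasible points. This is the theory of metric regularity, with its criteria in terms of slopes and graphical derivatives [6, 10] and its radius theorem [5]. That theory provides neither feasible arcs nor continuous dependence on parameters. Continuous solutions and smooth approximating fibrations have been obtained under Clarke's rank condition [2, 14], and topological stability has been studied for structured nonsmooth constraints [20]. Clarke's condition is not necessary, and it rests on the upper semicontinuity of the generalized Jacobian. Without upper semicontinuity, level sets can branch even when the gradient exists everywhere and never vanishes [7].

For one function, the weak slope [4, 11] measures the rate of continuous descent, but it is defined by the existence of the deformation that one wants to construct. Microlocal sheaf theory [13, 22] tests the local cohomology of the sublevel sets themselves. To our knowledge, no necessary and sufficient first-order condition for stable continuous solvability has been given for general Lipschitz systems.

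This paper gives such a condition. Put $G=(g,h)$, and suppose for the moment that $G$ is directionally differentiable. For a unit multiplier $\lambda$ consider the cone

$$\{v:\ \langle\lambda,G'(x;v)\rangle<-s|v|\}.$$

Metric regularity holds when these cones are nonempty for all nearby $x$, all $\lambda$ and all small $s>0$. Theorem 3.6 states that feasible points can be continued continuously in $d$ parameters, under all perturbations with small Lipschitz constant, exactly when the same cones are $(d-1)$-connected. Connectedness therefore governs arcs, and contractibility governs arbitrary finite-dimensional families. The theorem covers all locally Lipschitz maps, with limits of difference quotients in place of $G'(x;\cdot)$. It concerns continuous solvability and makes no claim that feasible sets are manifolds.

The main difficulty is that first-order approximations are not uniform in $x$. As in [19], Baire's theorem restores uniformity on a portion of the exceptional set. A direct argument would lose a little of the descent rate on each portion, possibly infinitely often. We avoid any loss by an induction on the number of parameters. We also use Michael's construction of selections over nerves [16] and Struwe's monotonicity trick [21].

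Section 2 collects the tools. Section 3 introduces the CQs, compares them and proves the main theorem. Section 4 contains its consequences.

## 2. Preliminaries

Norms are Euclidean, $B(x,r)$ and $\bar B(x,r)$ are open and closed balls, and $a^+=\max\{a,0\}$. Put

$$K=\mathbb R^q_-\times\{0\}\subset\mathbb R^m,\qquad \Lambda=\{\lambda\in\mathbb R^q_+\times\mathbb R^{m-q}:|\lambda|=1\},$$

$$S(y)=\{x:G(x)-y\in K\},\qquad \rho(x,y)=\operatorname{dist}(G(x)-y,K).$$

The feasible set of MFP is $S=S(0)$.

Write $G_{x,t}(v)=(G(x+tv)-G(x))/t$. A *tangent map* of $G$ at $x$ is a locally uniform limit of $G_{x,t_\nu}$ with $t_\nu\downarrow0$. By the Arzelà–Ascoli theorem, every sequence $t_\nu\downarrow 0$ has a subsequence along which such a limit exists. Hence the tangent functions of $\langle\lambda,G\rangle$ are exactly the functions $\langle\lambda,\Phi\rangle$ with $\Phi$ a tangent map of $G$. If $G$ is directionally differentiable at $x$, its only tangent map is $G'(x;\cdot)$. The *descent set* of a function $\phi$ at rate $s$ is

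$$D_s(\phi)=\{v\in\mathbb R^n:\ \phi(v)<-s|v|\}.$$

The Michel–Penot derivative [17] of a locally Lipschitz function $f$ is

$$f^\diamond(x;v)=\sup_{z}\limsup_{t\downarrow0}t^{-1}[f(x+tz+tv)-f(x+tz)].$$

It is the support function of a compact convex set $\partial^\diamond f(x)$. This set is an upper semi-regular convexificator, lies in the Clarke subdifferential $\partial_Cf(x)$, obeys the sum rule, and reduces to the gradient at points of differentiability. Every tangent function $\phi$ of $f$ at $x$ satisfies

$$\phi(z+v)-\phi(z)\le f^\diamond(x;v)\qquad(z,v\in\mathbb R^n).\tag{1}$$

A *$d$-space* is a compact metric space of covering dimension at most $d$. We use three facts from dimension theory [8].

* Every open cover of a subset of a $d$-space has a locally finite open refinement whose nerve has dimension at most $d$.
* Every open cover of a $d$-space has a finite open refinement that splits into $d+1$ families of pairwise disjoint sets (Ostrand's theorem).
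* A compact metric space that is a countable union of $d$-spaces is a $d$-space.

Let $\mathbb B^j$ be the closed unit $j$-ball and $\mathbb S^{j-1}$ its boundary, with $\mathbb S^{-1}=\emptyset$. A set $D$ is *$(d-1)$-connected* if every continuous map $\mathbb S^{j-1}\to D$ with $0\le j\le d$ extends continuously to $\mathbb B^j\to D$. For $d=0$ this means that $D$ is nonempty. An $(n-1)$-connected open subset of $\mathbb R^n$ has no homology in degrees $\ge n$, so it is contractible by the theorems of Hurewicz and Whitehead.

**Lemma 2.1.** *Let $D\subset\mathbb R^n$ be open and $(d-1)$-connected, and let $E\subset D$ be compact. There is a compact set $E'\subset D$ such that every continuous map $\mathbb S^{j-1}\to E$, $0\le j\le d$, extends to a continuous map $\mathbb B^j\to E'$.*

*Proof.* Choose a nonempty finite polyhedron $Q$ with $E\subset Q\subset D$. The inclusion of its $(d-1)$-skeleton extends, cell by cell, to a map of the cone over this skeleton into $D$. Let $E'$ be the union of $Q$ and the image of the cone. Every map $\mathbb S^{j-1}\to Q$ is homotopic in $Q$ to a map into the skeleton, and so extends to $\mathbb B^j\to E'$. $\square$

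We need a $d$-parameter version of the weak slope of [4]. Let $w_d(f,a)$ be the supremum of the numbers $s\ge0$ for which some $\delta>0$ has the following property. For every $d$-space $P$ and all continuous $x:P\to B(a,\delta)$ and $\tau:P\to[0,\delta]$, there is a continuous $x':P\to\mathbb R^n$ with

$$|x'-x|\le\tau,\qquad f(x')\le f(x)-s\tau .$$

Inequalities between functions on $P$ are always understood pointwise.

**Lemma 2.2.** *Let $\Omega$ be open and suppose that $w_d(\langle\lambda,G\rangle,a)>s$ for all $a\in\Omega$ and $\lambda\in\Lambda$. Let $P$ be a $d$-space, and let $x:P\to\Omega$, $\lambda:P\to\Lambda$ and $\tau:P\to[0,\infty)$ be continuous, with $\bar B(x,\tau)\subset\Omega$. Then there is a continuous $x'$ with*

$$|x'-x|\le\tau,\qquad\langle\lambda,G(x')-G(x)\rangle\le-s\tau.$$

*Proof.* The union $C$ of the balls $\bar B(x,\tau)$ is compact. For $(a,\mu)\in C\times\Lambda$ choose $s'>s$ and $\delta$ as in the definition of $w_d(\langle\mu,G\rangle,a)$. Since $G$ is locally Lipschitz, we may decrease $\delta$ so that these steps also decrease $\langle\lambda,G\rangle$ at rate $s$ whenever $|\lambda-\mu|<\delta$. Cover $C\times\Lambda$ by finitely many sets $B(a_i,\delta_i/2)\times B(\mu_i,\delta_i)$, and take a subordinate partition of unity $(\chi_i)$.

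If $\tau\le\min_i\delta_i/2$, make successively the steps with length bounds $\chi_i(x,\lambda)\tau$. The current point remains within $\tau$ of $x$, so the $i$th step is available on the support of $\chi_i(x,\lambda)$. Adding the estimates gives the claim. For general $\tau$, repeat this $N$ times with $\tau/N$, where $N$ is large. All points obtained stay in $C$. $\square$

Taking $q=m=1$ gives the same statement for a single function.

## 3. Constraint qualifications and necessary and sufficient conditions for stability

**Definition 3.1.** The map $G$ satisfies condition $C_d(\sigma)$ on an open set $\Omega$ if $D_s(\langle\lambda,\Phi\rangle)$ is $(d-1)$-connected for all $s\in(0,\sigma)$, all $\lambda\in\Lambda$ and all tangent maps $\Phi$ of $G$ at points of $\Omega$.

Let $\bar x\in S$, and delete from $G$ the inequalities that are inactive at $\bar x$. We say that:

1. the *topological CQ of order $d$* ($\mathrm{TCQ}_d$) holds at $\bar x$ if $C_d(\sigma)$ holds on a neighbourhood of $\bar x$ for some $\sigma>0$;
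2. the *Michel–Penot CQ* (MPCQ) holds at $\bar x$ if, for some $\sigma>0$, we have $\operatorname{dist}(0,\partial^\diamond\langle\lambda,G\rangle(x))\ge\sigma$ for all $\lambda\in\Lambda$ and all $x$ near $\bar x$;
3. the *Clarke CQ* (CCQ) holds at $\bar x$ if $0\notin\partial_C\langle\lambda,G\rangle(\bar x)$ for all $\lambda\in\Lambda$.

For $C^1$ data, each of these is the Mangasarian–Fromovitz CQ. The conditions $\mathrm{TCQ}_d$ with $d\ge n$ coincide, and they require the descent sets to be contractible.

**Theorem 3.2.** *CCQ implies MPCQ, and MPCQ implies $\mathrm{TCQ}_d$ for every $d$.*

*Proof.* The first assertion follows from $\partial^\diamond\subset\partial_C$ and the upper semicontinuity of $(x,\lambda)\mapsto\partial_C\langle\lambda,G\rangle(x)$.

For the second, let $\phi$ be a tangent function of $f=\langle\lambda,G\rangle$ at $x$, and let $s<\sigma$. By separation there is a unit vector $u$ with $f^\diamond(x;u)\le-\sigma$. By (1), the function $\phi+s|\cdot|$ decreases at rate at least $\sigma-s$ along every line with direction $u$. A compact set $E\subset D_s(\phi)$ therefore stays in $D_s(\phi)$ when translated by $tu$, $t\ge0$. For large $t$, the translate of the convex hull of $E\cup\{0\}$ also lies in $D_s(\phi)$. Thus $D_s(\phi)$ is nonempty and $E$ contracts in it. $\square$

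Together with Corollary 4.1 below, this gives the following diagram, where GKTCQ and GACQ are the Kuhn–Tucker and Abadie CQs of [1].

$$
\begin{array}{ccccccccccc}
\mathrm{CCQ}&\to&\mathrm{MPCQ}&\to&\mathrm{TCQ}_n&\to&\cdots&\to&\mathrm{TCQ}_1&\to&\mathrm{TCQ}_0\\
&&&&&&&&\downarrow&&\downarrow\\
&&&&&&&&\mathrm{GKTCQ}&\to&\mathrm{GACQ}
\end{array}
$$

No arrow in the first row can be reversed in general.

**Example 1.** Take a diffeomorphism of $\mathbb R^2$ that equals the identity outside the unit disc and $-\mathrm{id}$ near $0$. Insert rescaled copies of it into the discs $B((2^{-i},0),4^{-i})$, $i\ge2$, and use the identity elsewhere. Let $h$ be the second coordinate of the resulting map. Then $h$ is Lipschitz and everywhere differentiable, $|\nabla h|$ is bounded away from zero, and $\nabla h$ takes both values $(0,\pm1)$ in every neighbourhood of $0$. For the constraint $h=0$, MPCQ holds at $0$ and CCQ fails.

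**Example 2.** Let $n\ge2$ and $g(x)=\max\{-|x|,\,4x_1-3|x|\}$. At $x\neq0$ the function $g'(x;\cdot)$ is convex, and its descent sets are nonempty for $s<1$. At $0$ the descent set is $\{v:4v_1<(3-s)|v|\}$, which is contractible. Hence $\mathrm{TCQ}_n$ holds at $0$. Since $g$ is homogeneous and equals $-|x|$ near $\pm(0,1,0,\dots,0)$, we have $g^\diamond(0;v)\ge|v_2|$. So MPCQ fails.

**Example 3.** Let $0\le d<n$ and $g(x)=-|(x_1,\dots,x_{d+1})|$. For $s<1$ the descent sets are convex and nonempty where $g\ne0$, and homotopy equivalent to $\mathbb S^d$ where $g=0$. Thus $\mathrm{TCQ}_d$ holds at $0$ and $\mathrm{TCQ}_{d+1}$ fails. At every point, $g$ has an upper semi-regular convexificator consisting of one unit vector, namely $\nabla g$ or, where $g=0$, the vector $(1,0,\dots,0)$. So $\partial^\diamond$ cannot be replaced by arbitrary convexificators in Theorem 3.2.

The main theorem rests on three auxiliary results. For a function $f$ and a rate $s$, put

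$$F_x(\xi)=f(\xi)-f(x)+s|\xi-x|.$$

If $f$ is $\ell$-Lipschitz, then

$$|F_x-F_z|\le(\ell+s)|x-z|.\tag{2}$$

**Lemma 3.3.** *Let $f:\mathbb R^n\to\mathbb R$ be $\ell$-Lipschitz with $\ell\ge1$, let $V$ be open and let $s>0$. Suppose that there are $C\ge1$ and $r_0>0$ with the following property.*

> **(L)** *If $x\in V$, $0<\alpha\le r\le r_0$ and $0\le j\le d$, then every continuous $\gamma:\mathbb S^{j-1}\to\bar B(x,r)$ with $F_x\circ\gamma<-\alpha$ extends to a continuous $\Gamma:\mathbb B^j\to\bar B(x,Cr)$ with $F_x\circ\Gamma<-\alpha$.*

*Then $w_d(f,\cdot)\ge s$ on $V$.*

*Proof.* Put $C_{-1}=d+2$, $C_j=3CC_{j-1}$, $C'=3C_d$ and $\eta=1/(d+3+\ell+s)$. Let $P$ be a $d$-space, and let $x:P\to V$ and $\beta:P\to[0,r_0/C']$ be continuous. We first construct a continuous $x'$ with

$$|x'-x|\le C'\beta,\qquad f(x')+s|x'-x|\le f(x)-\beta.\tag{3}$$

Choose a locally finite open cover of $P_+=\{\beta>0\}$ whose nerve $N$ has dimension at most $d$, and such that

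$$|x(p)-x(p')|+|\beta(p)-\beta(p')|\le\eta\beta(p)\tag{4}$$

whenever $p,p'$ lie in a common member. For each simplex $\Delta$ of $N$, pick a point in the intersection of its members, and let $x_\Delta,\beta_\Delta$ be the values of $x,\beta$ there. We define $\mu:N\to\mathbb R^n$ by induction on $j=\dim\Delta$ so that

$$|\mu-x_\Delta|\le C_j\beta_\Delta,\qquad F_{x_\Delta}\circ\mu<-(d+2-j)\beta_\Delta\quad\text{on }\Delta.\tag{5}$$

If (5) holds for the proper faces of $\Delta$, then (2), (4) and the choice of $\eta$ give

$$|\mu-x_\Delta|\le3C_{j-1}\beta_\Delta,\qquad F_{x_\Delta}\circ\mu<-(d+2-j)\beta_\Delta\quad\text{on }\partial\Delta.$$

Property (L) now extends $\mu$ over $\Delta$, with (5). On $P_+$, let $x'$ be the composite of $\mu$ with a canonical map $P_+\to N$, and elsewhere put $x'=x$. The same use of (2) and (4) gives (3), and the first inequality in (3) shows that $x'$ is continuous.

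Now let $a\in V$, and take $x:P\to B(a,\delta)$ and $\tau:P\to[0,\delta]$ with $\delta$ small. Starting from $x_0=x$, put $\varepsilon_k=f(x_k)-f(x)+s\tau$, and obtain $x_{k+1}$ from $x_k$ by (3) with $\beta=\varepsilon_k/(\ell C')$. Inductively,

$$0\le\varepsilon_{k+1}\le\Big(1-\frac1{\ell C'}\Big)\varepsilon_k-s|x_{k+1}-x_k|.$$

Hence $|x_k-x|\le\tau$, so the construction stays in $V$. The maps $x_k$ converge uniformly to a map $x'$ with $|x'-x|\le\tau$ and $f(x')=f(x)-s\tau$. $\square$

The next result is the central step.

**Theorem 3.4.** *Let $f$ be locally Lipschitz on an open set $\Omega$. Suppose that $D_s(\phi)$ is $(d-1)$-connected for all $s\in(0,\sigma)$ and all tangent functions $\phi$ of $f$ at points of $\Omega$. Then $w_d(f,\cdot)\ge\sigma$ on $\Omega$.*

*Proof.* The assertion is local, so by extension we may assume that $f$ is $\ell$-Lipschitz on $\mathbb R^n$, with $\ell\ge1$. We use induction on $d$. Thus, if $d\ge1$, we already know that

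$$w_{d-1}(f,\cdot)\ge\sigma\quad\text{on }\Omega.\tag{6}$$

Fix $0<s_0<s_1<\sigma$ and put $b=(s_1-s_0)/2$. Let $Z$ be the closure in $\Omega$ of the set $\{w_d(f,\cdot)<s_0\}$. It suffices to prove that $Z$ is empty. Suppose that it is not.

*Step 1: uniformity on a portion of $Z$.* For $k\in\mathbb N$, let $Z_k$ consist of the points $z\in Z$ with the following property. For $0<t\le1/k$ and $0\le j\le d$, every continuous $u:\mathbb S^{j-1}\to\bar B(0,2)$ with $f_{z,t}(u)+s_0|u|\le-b$ has a continuous extension $\tilde u:\mathbb B^j\to\bar B(0,k)$ with

$$f_{z,t}(\tilde u)+s_0|\tilde u|\le-1/k .$$

These sets cover $Z$. Otherwise, for some $z\in Z$ and every $k$, there are $t_k\le1/k$ and $u_k$ without such an extension. Along a subsequence, $f_{z,t_k}$ converges to a tangent function $\phi$. For large $k$, the image of $u_k$ lies in the compact set

$$E=\{v\in\bar B(0,2):\phi(v)+s_0|v|\le-b/2\}\subset D_{s_0}(\phi).$$

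Take $E'$ from Lemma 2.1. For large $k$ in the subsequence, $E'\subset\bar B(0,k)$ and $f_{z,t_k}+s_0|\cdot|\le-1/k$ on $E'$. This is a contradiction.

By Baire's theorem there are $k$, $a\in Z$ and $\delta>0$ such that $B(a,3\delta)\subset\Omega$ and $Z_k$ is dense in $Z\cap B(a,2\delta)$.

We shall prove (L) on $V=B(a,\delta)$ for every $s\in(0,s_0)$. Lemma 3.3 then gives $w_d(f,\cdot)\ge s_0$ on $V$, which contradicts $a\in Z$. Fix $s$ and put

$$s'=\frac{s+s_0}2,\qquad C_1=1+\frac{\ell+s+2}{s'-s},\qquad M=\max\Big\{2,\ \frac{\ell+2s_0}b,\ k(\ell+s_0+1)\Big\},$$

and $C=2C_1(1+kM)$. Choose $r_0>0$ with $Cr_0<\min\{\delta,1/k\}$. Let $x,\alpha,r,\gamma$ be as in (L).

*Step 2: the case $\bar B(x,C_1r)\cap Z=\emptyset$.* Choose $\alpha'\in(\alpha,2r]$ with $F_x\circ\gamma\le-\alpha'$. Extend $\gamma$ to a continuous $\Gamma_0:\mathbb B^j\to\bar B(x,r)$, and put

$$\tau=\frac{(F_x\circ\Gamma_0+\alpha')^+}{s'-s}\le(C_1-1)r .$$

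On $\Omega\setminus Z$ we have $w_d(f,\cdot)\ge s_0>s'$. Lemma 2.2 therefore gives $\Gamma$ with $|\Gamma-\Gamma_0|\le\tau$ and $f(\Gamma)\le f(\Gamma_0)-s'\tau$. Since $\tau=0$ on the sphere, $\Gamma$ extends $\gamma$. Moreover,

$$F_x\circ\Gamma\le F_x\circ\Gamma_0-(s'-s)\tau\le-\alpha'<-\alpha.$$

*Step 3: the case $\bar B(x,C_1r)\cap Z\ne\emptyset$.* Put $R=2C_1r$ and $T=MR\le1/k$. By density there is $z\in Z_k$ with $|x-z|\le R$.

We first move the sphere down at the higher rate $s_1$. Its dimension is at most $d-1$, so (6) applies; if $j=0$, there is nothing to move. For any $N$, Lemma 2.2 gives maps $\gamma=\gamma_0,\gamma_1,\dots,\gamma_N$ with

$$|\gamma_{i+1}-\gamma_i|\le T/N,\qquad f(\gamma_{i+1})\le f(\gamma_i)-s_1T/N .$$

Since $s_1>s$, we have $F_x\circ\gamma_i\le F_x\circ\gamma$ for all $i$. For large $N$, linear interpolation between consecutive maps is therefore a homotopy from $\gamma$ to $\gamma_N$ within $\bar B(x,r+T)\cap\{F_x<-\alpha\}$. Also, $F_x\circ\gamma<0$ implies $f(\gamma)<f(x)$, so $f(\gamma_N)\le f(x)-s_1T$.

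Put $u=(\gamma_N-z)/T$. Then $|u|\le1+2/M\le2$ and

$$f_{z,T}(u)+s_0|u|\le-s_1+\frac{\ell}{M}+s_0\Big(1+\frac2M\Big)\le-b .$$

Let $\tilde u$ be the extension provided by $z\in Z_k$, and set $\Gamma_1=z+T\tilde u$. This map extends $\gamma_N$ and has values in $\bar B(x,R+kT)=\bar B(x,Cr)$. By (2),

$$F_x\circ\Gamma_1\le-T/k+(\ell+s_0)R\le-R<-\alpha .$$

Joining the homotopy to $\Gamma_1$ gives the required extension of $\gamma$. This proves (L). $\square$

Say that a continuous map $H:\Omega\to\mathbb R^m$ is *$d$-solvable* if the following holds. For every $d$-space $P$, every closed $P_0\subset P$ and every continuous $y:P\to\mathbb R^m$, each continuous solution $x:P_0\to\Omega$ of $H(x)-y\in K$ extends to a continuous solution on a neighbourhood of $P_0$. This property contains no estimate, but it has a uniform consequence.

**Lemma 3.5.** *Let $H$ be $d$-solvable, $\lambda\in\Lambda$ and $F=\langle\lambda,H\rangle$. For every compact $C\subset\Omega$ and every $\varepsilon>0$ there is $\eta>0$ with the following property. For every $d$-space $P$ and all continuous $x:P\to C$ and $\tau:P\to[0,\eta]$, there is a continuous $x':P\to\Omega$ with*

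$$|x'-x|\le\varepsilon,\qquad F(x')\le F(x)-\tau,\qquad x'=x\ \text{ on }\{\tau=0\}.\tag{7}$$

*Proof.* We may assume that the closed $\varepsilon$-neighbourhood $C'$ of $C$ lies in $\Omega$.

We first claim that for every $\varepsilon'>0$ there is $\eta(\varepsilon')\in(0,\varepsilon')$ such that (7) can be achieved, with $\varepsilon'$ in place of $\varepsilon$, whenever $x(P)\subset C'$, $\operatorname{diam}x(P)\le\eta(\varepsilon')$ and $\tau\le\eta(\varepsilon')$.

Otherwise there are counterexamples $(P_i,x_i,\tau_i)$ such that $\max\tau_i\to0$ and the sets $x_i(P_i)$ converge to a point $x_*\in C'$. The one-point compactification $P=\{*\}\cup\bigsqcup_iP_i$ is a $d$-space. The given maps combine to continuous maps $x,\tau$ on $P$ with $x(*)=x_*$ and $\tau(*)=0$. Apply $d$-solvability with $y=H(x)-\tau\lambda$ and $P_0=\{\tau=0\}$. The extension $x'$ of $x|_{P_0}$ satisfies $\langle\lambda,H(x')-y\rangle\le0$, that is, $F(x')\le F(x)-\tau$. For large $i$ it is defined on all of $P_i$, and $|x'-x|\le\varepsilon'$ there by continuity at $*$. This contradiction proves the claim.

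Put $\varepsilon_d=\varepsilon/2$ and $\varepsilon_{i-1}=\eta(\varepsilon_i)/5$ for $i=d,\dots,0$, and let $\eta=\varepsilon_{-1}$. Given $P,x,\tau$, cover $P$ by finite families $\mathcal V_0,\dots,\mathcal V_d$, each consisting of disjoint open sets on which $x$ has oscillation at most $\varepsilon_{-1}$. Let $(\chi_V)$ be a subordinate partition of unity.

For $i=0,\dots,d$ in turn, apply the claim to the current map on the support of each $\chi_V$, $V\in\mathcal V_i$, with $\chi_V\tau$ and $\varepsilon_i$. This is permitted, because the current image of that support lies in $C'$ and has diameter at most

$$2(\varepsilon_{-1}+\dots+\varepsilon_{i-1})\le\eta(\varepsilon_i).$$

The final map satisfies (7). $\square$

We can now prove the main result.

**Theorem 3.6.** *Let $G$ be locally Lipschitz on an open set $\Omega\subset\mathbb R^n$, let $\sigma>0$, and let $d\ge0$ be an integer. The following statements are equivalent.*

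*(i) $G$ satisfies $C_d(\sigma)$ on $\Omega$.*

*(ii) Let $0<s<\sigma$, let $P$ be a $d$-space, and let $x:P\to\Omega$ and $y:P\to\mathbb R^m$ be continuous, with $\bar B(x,\rho(x,y)/s)\subset\Omega$. Then there is a continuous $x':P\to\Omega$ with*

$$x'\in S(y),\qquad|x'-x|\le\rho(x,y)/s .$$

*(iii) Let $P$ be a $d$-space and let $P_0\subset P$ be closed. Let $e:\Omega\times P\to\mathbb R^m$ be continuous, and suppose that the maps $e(\cdot,p)$ have a common Lipschitz constant less than $\sigma$. Then every continuous solution $x:P_0\to\Omega$ of*

$$G(x(p))+e(x(p),p)\in K$$

*extends to a continuous solution on a neighbourhood of $P_0$.*

*(iv) $G+e$ is $d$-solvable on $\Omega$ for every $C^\infty$ map $e:\mathbb R^n\to\mathbb R^m$ with $\sup\|De\|<\sigma$.*

*Proof.* (i) ⇒ (ii). By Theorem 3.4, $w_d(\langle\lambda,G\rangle,\cdot)\ge\sigma$ on $\Omega$ for every $\lambda\in\Lambda$. Choose $s_1\in(s,\sigma)$. Let $\ell$ be a Lipschitz constant of $G$ on the compact union of the balls in (ii). Choose $c>0$ with $cs\le1$ and $c\ell^2\le2(s_1-s)$.

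Starting from $x_0=x$, we construct continuous maps $x_k$ whose residuals $r_k=\rho(x_k,y)$ satisfy

$$s|x_{k+1}-x_k|\le r_k-r_{k+1},\qquad\max r_{k+1}\le(1-cs/2)\max r_k .\tag{8}$$

If $r_k\equiv0$, we stop. Otherwise put $\tau=c\,(r_k-\tfrac12\max r_k)^+$. On the compact set $P_k=\{r_k\ge\frac12\max r_k\}$, the difference between $G(x_k)-y$ and its projection onto $K$ has the form $r_k\lambda$, with $\lambda:P_k\to\Lambda$ continuous. By the earlier instances of (8) and by $\tau\le r_k/s$, we have $\bar B(x_k,\tau)\subset\bar B(x,r_0/s)$.

Apply Lemma 2.2 on $P_k$ with rate $s_1$ to obtain $x_{k+1}$, and set $x_{k+1}=x_k$ elsewhere. With $u=G(x_{k+1})-G(x_k)$, we get on $P_k$

$$r_{k+1}\le|r_k\lambda+u|\le r_k+\langle\lambda,u\rangle+\frac{|u|^2}{2r_k}\le r_k-s_1\tau+\frac{c\ell^2}2\tau\le r_k-s\tau .$$

This gives (8). Consequently $x_k$ converges uniformly to a map $x'$ with the required properties.

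(ii) ⇒ (iii). Let $\varepsilon<\sigma$ be the common Lipschitz constant, and choose $s\in(\varepsilon,\sigma)$. Extend the given solution to a continuous map $x_0:P\to\mathbb R^n$. The residual $r_0=\operatorname{dist}(G(x_0)+e(x_0,\cdot),K)$ is defined near $P_0$ and vanishes on $P_0$. Hence $\bar B(x_0,r_0/(s-\varepsilon))\subset\Omega$ on a compact neighbourhood of $P_0$.

On this neighbourhood, obtain $x_{k+1}$ from $x_k$ by (ii) with $y=-e(x_k,\cdot)$. The residuals $r_k=\operatorname{dist}(G(x_k)+e(x_k,\cdot),K)$ satisfy

$$|x_{k+1}-x_k|\le r_k/s,\qquad r_{k+1}\le\varepsilon|x_{k+1}-x_k|\le(\varepsilon/s)r_k .\tag{9}$$

Thus $\sum_k r_k/s\le r_0/(s-\varepsilon)$, and every application of (ii) is legitimate. The uniform limit of the $x_k$ is a solution that equals $x_0$ on $P_0$.

(iii) ⇒ (iv). Apply (iii) to the perturbation $e(x)-y(p)$.

(iv) ⇒ (i). Let $\phi$ be a tangent function of $f=\langle\lambda,G\rangle$ at $a\in\Omega$. Let $0<s<\sigma$, and let $\gamma:\mathbb S^{j-1}\to D_s(\phi)$ be continuous, with $0\le j\le d$. By compactness there are $s_*\in(s,\sigma)$ and $b,\kappa>0$ such that

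$$\phi(\gamma)+s_*\nu(\gamma)\le-3b,\qquad\text{where }\nu(v)=\sqrt{|v|^2+\kappa^2}.$$

Let $\mathcal E$ be the set of continuous extensions $\mathbb B^j\to\mathbb R^n$ of $\gamma$. Fix $\Gamma_0\in\mathcal E$ and $M>0$ with $\phi(\Gamma_0)+s_*\nu(\Gamma_0)\le M-b$. Put $R=(M+b)/(s_*-s)$.

Choose $t>0$ such that $\bar B(a,t(R+4))\subset\Omega$ and $|f_{a,t}-\phi|\le b$ on $\bar B(0,R+4)$. A cutoff gives a continuous function $\psi$ on $\mathbb R^n$ with $|\psi-\phi|\le b$ everywhere and $\psi=f_{a,t}$ on $\bar B(0,R+3)$. For $\theta\in[s,s_*]$ define

$$\Psi_\theta=\psi+\theta\nu,\qquad c(\theta)=\inf_{\Gamma\in\mathcal E}\max\Psi_\theta\circ\Gamma .$$

It suffices to prove $c(s)<-b$, since then some $\Gamma\in\mathcal E$ satisfies $\phi(\Gamma)+s|\Gamma|<0$.

Suppose that $c(s)\ge-b$. Then $c$ is nondecreasing with values in $[-b,M]$, so $c'(\theta)$ exists and is at most $R$ for some $\theta\in(s,s_*)$. Consider

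$$e(x)=\theta t\,\nu\big((x-a)/t\big)\,\lambda .$$

This map is smooth, and $\|De\|\le\theta<\sigma$. For $|v|\le R+3$,

$$\Psi_\theta(v)=t^{-1}\big[\langle\lambda,(G+e)(a+tv)\rangle-f(a)\big].$$

By (iv) and rescaling, Lemma 3.5 applies to $\Psi_\theta$ with $C=\bar B(0,R+2)$ and $\varepsilon=1$. Let $\eta$ be the resulting constant.

Choose $0<\beta<\min\{b,\ s_*-\theta,\ \eta/(R+2)\}$ so small that $c(\theta+\beta)<c(\theta)+(R+1)\beta$. Take $\Gamma\in\mathcal E$ with

$$\Psi_{\theta+\beta}\circ\Gamma\le c(\theta)+(R+1)\beta .$$

On the compact set $P=\{\Psi_\theta\circ\Gamma\ge c(\theta)-\beta\}$, put $\tau=\Psi_\theta\circ\Gamma-c(\theta)+\beta$. Then $0\le\tau\le(R+2)\beta\le\eta$ on $P$. Since $\Psi_{\theta+\beta}-\Psi_\theta=\beta\nu$, we also have $|\Gamma|\le R+2$ on $P$. The set $P$ misses $\mathbb S^{j-1}$, because $\Psi_\theta\circ\gamma\le-2b<c(\theta)-\beta$.

Modify $\Gamma$ on $P$ according to (7). The modification changes nothing where $\tau=0$, so it produces $\Gamma'\in\mathcal E$ with $\Psi_\theta\circ\Gamma'\le c(\theta)-\beta$. This contradicts the definition of $c(\theta)$. $\square$

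**Remark 1.** The same $\sigma$ occurs in all four statements. The supremum of the values of $\sigma$ allowed in (i) is therefore the exact radius of stability of $d$-solvability on $\Omega$, for Lipschitz and for smooth perturbations alike. Its reciprocal is the infimum of the constants $1/s$ for which the conclusion of (ii) holds. For $d=0$ this is essentially contained in [5, 6, 10].

## 4. Feasible arcs, inverse functions and lower level sets

The first consequence supplies the vertical arrows of the diagram.

**Corollary 4.1.** *Let $\bar x\in S$, and let $v$ satisfy $\rho(\bar x+tv,0)=o(t)$ as $t\downarrow0$. If $\mathrm{TCQ}_1$ holds at $\bar x$, there is a continuous arc $\alpha:[0,\delta]\to S$ with $\alpha(t)=\bar x+tv+o(t)$. If $\mathrm{TCQ}_0$ holds at $\bar x$, then $v$ belongs to the contingent cone of $S$ at $\bar x$.*

*Proof.* Apply Theorem 3.6(ii) to the active constraints, with $x(t)=\bar x+tv$ and $y=0$. Take $P=[0,\delta]$ in the first case and singletons in the second. The inactive constraints remain satisfied for small $t$. $\square$

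The linearized cone of [1] is defined by nonpositive upper Dini derivatives of the active $g_j$ and nonpositive Clarke derivatives of $\pm h_i$. Each of its vectors satisfies the hypothesis on $v$. Thus $\mathrm{TCQ}_1$ gives GKTCQ, with continuous arcs and without pseudoconcavity.

Clarke's inverse function theorem [3] gives a sufficient condition for Lipschitz invertibility. Kummer's characterization [15] uses difference quotients with two moving points. The following characterization uses only linearizations at individual points.

**Corollary 4.2.** *Let $h:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz with $h(\bar x)=0$. Then $h$ is bi-Lipschitz on a neighbourhood of $\bar x$ if and only if the system $h=0$ satisfies $\mathrm{TCQ}_1$ at $\bar x$.*

*Proof.* Suppose that $|h(x)-h(x')|\ge\sigma|x-x'|$ on a ball $\Omega$ around $\bar x$. Each map $h+e$ in Theorem 3.6(iv) is then injective on $\Omega$. By invariance of domain it is a homeomorphism onto an open set. Hence (iv) holds, and so does (i).

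Conversely, let $h$ be Lipschitz and satisfy $C_1(\sigma)$ on a ball $\Omega$ around $\bar x$. Fix $s\in(0,\sigma)$, and let $B$ be a sufficiently small concentric ball. Applying (ii) to a segment shows that any two points of $B$ with the same image $y$ are joined by a path in $\Omega\cap h^{-1}(y)$.

Suppose that two such points are distinct. By (ii), every $y'$ near $y$ also has two distinct preimages in $B$, and hence infinitely many in $\Omega$. This contradicts the area formula, by which $\Omega\cap h^{-1}(y')$ is finite for almost every $y'$. So $h$ is injective on $B$. For $x,x'$ near $\bar x$, statement (ii) with $y=h(x')$ now gives $|x-x'|\le|h(x)-h(x')|/s$. $\square$

The next result is a homotopy version, for Lipschitz data, of the sufficiency part of the stability theorem in [9].

**Corollary 4.3.** *Let $S$ be compact, and let $\mathrm{TCQ}_n$ hold at each of its points. There are a compact neighbourhood $V$ of $S$ and $\varepsilon>0$ such that*

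$$S^e=\{x\in V:G(x)+e(x)\in K\}$$

*is homotopy equivalent to $S$ whenever $e:\mathbb R^n\to\mathbb R^m$ is $\varepsilon$-Lipschitz and $|e|\le\varepsilon$.*

*Proof.* Since $\mathrm{TCQ}_n$ implies $\mathrm{TCQ}_{n+m}$, we can use $(x,y)$ itself as the parameter in Theorem 3.6(ii). For each $a\in S$ this gives a continuous map $R_a$, defined for $|x-a|<\delta_a$ and $|y|<\delta_a$, with

$$R_a(x,y)\in S(y),\qquad|R_a(x,y)-x|\le\kappa_a\rho(x,y).$$

Cover $S$ by finitely many balls $B(a_i,\delta_{a_i}/2)$, $1\le i\le N$, and put $\kappa=\max_i\kappa_{a_i}$. Take a subordinate partition of unity $(\chi_i)$ on a neighbourhood of $S$.

For $x$ near $S$ and small $y$, let $u$ be the vector of least norm with $x\in S(y+u)$. It depends continuously on $(x,y)$, and $|u|=\rho(x,y)$. Put

$$x_0=x,\qquad y_i=y+\big(1-\chi_1(x)-\dots-\chi_i(x)\big)u.$$

Let $x_i=R_{a_i}(x_{i-1},y_i)$ if $\chi_i(x)>0$, and $x_i=x_{i-1}$ otherwise. Then $x_i\in S(y_i)$ and $|x_i-x_{i-1}|\le\kappa\chi_i(x)|u|$. Hence $R(x,y)=x_N$ is continuous, belongs to $S(y)$, and satisfies $|R(x,y)-x|\le\kappa\rho(x,y)$. It is defined for small $y$ and for $x$ in a compact neighbourhood $V$ of $S$.

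Let $\varepsilon$ be small. As in (9), the iteration $x\mapsto R(x,-e(x))$ converges uniformly on a neighbourhood of $S$ that does not depend on $e$. Its limit $R^e$ takes values in $S^e$ and satisfies

$$|R^e(x)-x|\le2\kappa\operatorname{dist}(G(x)+e(x),K).$$

The set $S^e$ lies within $\kappa\varepsilon$ of $S$, and the maps $R^e:S\to S^e$ and $R^0:S^e\to S$ move points by $O(\varepsilon)$. Applying $R^0$ or $R^e$ to straight segments shows that both composites are homotopic to the identity. $\square$

We finally return to MFP. For $t\in\mathbb R^p$ consider the lower level set

$$S_t=\{x\in S:\ f_l(x)/k_l(x)\le t_l,\ 1\le l\le p\}.$$

The conditions of [1] concern weak efficient solutions. The following multiplier rule holds at every change in the homotopy type of $S_t$, for instance when two components merge.

**Corollary 4.4.** *Let $S$ be compact. Suppose that there are $t'$ arbitrarily close to $t$ for which $S_{t'}$ is not homotopy equivalent to $S_t$. Then there are $\bar x\in S_t$, points $x_\nu\to\bar x$ and unit vectors $(\alpha^\nu,\lambda^\nu)\in\mathbb R^p_+\times(\mathbb R^q_+\times\mathbb R^{m-q})$ such that*

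$$\operatorname{dist}\Big(0,\ \partial^\diamond\Big[\sum_{l=1}^p\alpha_l^\nu(f_l-t_lk_l)+\langle\lambda^\nu,G\rangle\Big](x_\nu)\Big)\to0 .$$

*The multipliers vanish for those inequalities $f_l-t_lk_l\le0$ and $g_j\le0$ that are inactive at $\bar x$. If the constraints of MFP satisfy MPCQ at $\bar x$, then $\liminf_\nu|\alpha^\nu|>0$.*

*Proof.* Describe $S_t$ by the constraints of MFP together with $f_l-t_lk_l\le0$. After a cutoff outside a neighbourhood of $S$, changing $t$ to a nearby $t'$ is a perturbation of the kind allowed in Corollary 4.3. By compactness, $S_{t'}$ lies in any prescribed neighbourhood of $S_t$ when $t'$ is close to $t$. Hence the enlarged system violates $\mathrm{TCQ}_n$ at some $\bar x\in S_t$. By Theorem 3.2 it also violates MPCQ there, which gives the stated sequences.

If $\alpha^\nu\to0$ along a subsequence, then $|\lambda^\nu|\to1$, and the sum rule gives $\operatorname{dist}(0,\partial^\diamond\langle\lambda^\nu,G\rangle(x_\nu))\to0$. This is impossible when the constraints of MFP satisfy MPCQ at $\bar x$. $\square$

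We close with a system for which the descent sets detect an obstruction that metric regularity misses.

**Example 4.** Identify $\mathbb R^2$ with $\mathbb C$, and let $h(z)=z^2/|z|$, with $h(0)=0$. Away from $0$ the derivative has singular values $1$ and $2$, so the descent sets are nonempty and convex for $s<1$. At $0$ they are

$$\{re^{i\theta}:\ r>0,\ \cos(2\theta-\arg\lambda)<-s\},$$

and each consists of two sectors. Thus $\mathrm{TCQ}_0$ holds at $0$ and $\mathrm{TCQ}_1$ fails. Accordingly, $h(z)=y$ is solvable with a linear error bound, but no solution depends continuously on $y$ along a circle around the origin.

## REFERENCES

[1] M. Alavi Hejazi and S. Nobakhtian, Optimality conditions for multiobjective fractional programming, via convexificators, *J. Ind. Manag. Optim.*, **16** (2020), 623–631.

[2] A. V. Arutyunov, A. F. Izmailov and S. E. Zhukovskiy, Continuous selections of solutions for locally Lipschitzian equations, *J. Optim. Theory Appl.*, **185** (2020), 679–699.

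[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] M. Degiovanni and M. Marzocchi, A critical point theory for nonsmooth functionals, *Ann. Mat. Pura Appl.*, **167** (1994), 73–100.

[5] A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, The radius of metric regularity, *Trans. Amer. Math. Soc.*, **355** (2003), 493–517.

[6] A. L. Dontchev, M. Quincampoix and N. Zlateva, Aubin criterion for metric regularity, *J. Convex Anal.*, **13** (2006), 281–297.

[7] M. Elekes, Level sets of differentiable functions of two variables with non-vanishing gradient, arXiv:1109.4959.

[8] R. Engelking, *Theory of Dimensions, Finite and Infinite*, Heldermann, Lemgo, 1995.

[9] J. Guddat, H. Th. Jongen and J. Rückmann, On stability and stationary points in nonlinear optimization, *J. Austral. Math. Soc. Ser. B*, **28** (1986), 36–56.

[10] A. D. Ioffe, Metric regularity and subdifferential calculus, *Russian Math. Surveys*, **55** (2000), 501–558.

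[11] A. Ioffe and E. Schwartzman, Metric critical point theory 1. Morse regularity and homotopic stability of a minimum, *J. Math. Pures Appl.*, **75** (1996), 125–153.

[12] V. Jeyakumar and D. T. Luc, Nonsmooth calculus, minimality, and monotonicity of convexificators, *J. Optim. Theory Appl.*, **101** (1999), 599–621.

[13] M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, Berlin, 1990.

[14] K. Kondo, Approximations of Lipschitz maps via Ehresmann fibrations and Reeb's sphere theorem for Lipschitz functions, arXiv:1811.04340.

[15] B. Kummer, Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization, *J. Optim. Theory Appl.*, **70** (1991), 561–582.

[16] E. Michael, Continuous selections II, *Ann. of Math.*, **64** (1956), 562–580.

[17] P. Michel and J.-P. Penot, A generalized derivative for calm and stable functions, *Differ. Integral Equ.*, **5** (1992), 433–454.

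[18] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.*, **13** (1976), 497–513.

[19] J. Saint Raymond, Local inversion for differentiable functions and the Darboux property, *Mathematika*, **49** (2002), 141–158.

[20] V. Shikhman, *Topological Aspects of Nonsmooth Optimization*, Springer, New York, 2012.

[21] M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, *Acta Math.*, **160** (1988), 19–64.

[22] N. Vichery, Homological differential calculus, arXiv:1310.4845.
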